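# Preconditioned Multiple Orthogonal Least Squares with Non-Negative Patterns: A Universal Sharp Threshold and Recovery from Correlated Speckle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Wang and Han showed that preconditioned multiple orthogonal least squares (PmOLS), with $s$ selections per iteration, recovers all $K$-sparse signals of length $n$ from $m=O(s^2K^2\ln n)$ zero-mean Gaussian samples. For $s=1$, we prove that uniform recovery has a sharp threshold at
$$\frac{mn}{n-m}=2K^2\ln\frac{en}{K}.$$
Without preconditioning, the left-hand side for Gaussian matrices is $m$, so this identifies the exact gain of the preconditioner. For $n^\gamma\le m\le(1-\gamma)n$, the threshold is the same for every i.i.d. ensemble with finite moments and arbitrary mean, including the non-negative patterns of ghost imaging. For $s\ge2$ and sub-Gaussian patterns, $O(sK\ln(en/K))$ samples suffice. With a larger constant $s$, we also cover thermal speckle, including arbitrarily ill-conditioned speckle at a fixed sampling rate.

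**Index Terms.** Ghost imaging, compressive sensing, preconditioning, orthogonal least squares, phase transition, universality.

## I. Introduction

### A. Ghost Imaging via Sparsity Constraint

In ghost imaging via sparsity constraint (GISC), a $K$-sparse object $x\in\mathbb R^n$ is illuminated by $m<n$ random patterns, and a bucket detector records $y_0=\Psi x$ [1], [2]. The rows of $\Psi$ are light intensities. They are non-negative, often heavier-tailed than Gaussian, and correlated when a speckle grain covers several pixels. The usual zero-mean Gaussian model has none of these features.

### B. Preconditioning

Pseudo-inverse preconditioning (PIP) [1] multiplies the samples by $\Psi^\dagger$. The sampling matrix becomes
$$\Phi=\Psi^\dagger\Psi,$$
the orthogonal projector onto the row space of $\Psi$. Equivalent transformations were studied by Jia and Rohe [3] for the Lasso and by Chen and Peng [4] for mutual coherence.

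These works give sufficient conditions, which cannot determine how much preconditioning helps. In particular, [1] bounds the coherence of $\Phi$ by that of $\Psi$ plus a non-negative term. We show that PIP replaces $m$ by the effective sample size
$$m_*:=\frac{mn}{n-m}.$$

### C. Reconstruction Methods for Solving GISC

Multiple orthogonal least squares (mOLS) [5] selects $s$ columns per iteration, and the case $s=1$ is orthogonal least squares (OLS). PmOLS is PIP followed by mOLS. The main theorem of [1] states that, for i.i.d. zero-mean Gaussian $\Psi$, it recovers all $K$-sparse signals with probability at least
$$1-3n^2\exp\Big(-\frac{m}{72(2Ks-2s+1)^2}\Big).\tag{1}$$
The authors ask whether the gap between the resulting $K^2\ln n$ and the order $K^2\ln(n/K)$ suggested by the restricted isometry property (RIP) can be closed.

The RIP conditions for mOLS [5] and OLS [6] also lead to quadratically many samples. They do not locate the threshold of a random ensemble. Zhang [7] showed that a constant RIP bound suffices for orthogonal matching pursuit with extra iterations; see [8]–[10] for refinements and related algorithms. For exponential tails, however, the RIP itself can require order $K\ln^2(n/K)$ samples [11]. Basis pursuit [12] and a modified thresholding algorithm [13] avoid that loss.

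We improve (1) in two respects.

i) **Sharp and universal threshold.** For $s=1$, Theorem 4 gives matching necessary and sufficient conditions, including the constant. This answers the question in [1]. The threshold depends on neither the mean nor the shape of the pattern distribution.

ii) **Linear dependence on sparsity.** For $s\ge2$, Theorem 5 reduces $s^2K^2\ln n$ to $sK\ln(en/K)$ for sub-Gaussian patterns of any mean. For larger $s$, it covers independent and correlated speckle without a RIP of order $K$.

### D. Organization

Section II gives the models and tools. Section III states the results, Section IV discusses them, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notations and Definitions

Let $\Omega=\{1,\dots,n\}$. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_{\psi_1}$, $\|\cdot\|_{\psi_2}$ are the sub-exponential and sub-Gaussian norms. The columns of $\Phi$ are $\phi_i$, and $\mathcal P_S^\perp$ projects onto the orthogonal complement of the span of $\Phi_S$. Positive constants $c,C$ may change between lines. "With high probability" (w.h.p.) means with probability tending to one.

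For a Gram matrix $M$, let $\alpha_k(M)$ and $\beta_k(M)$ be the minimum and maximum of $z^TMz$ over unit $k$-sparse vectors. For $p=1,2$, put
$$\mu_p(M)=\max_{|T|=K,\ j\notin T}\|M_{T,j}\|_p .$$
For unit columns, $\mu_1$ is Tropp's cumulative coherence [14]. The projector $\Phi$ is its own Gram matrix.

**Definition 1 (Independent patterns).** $\Psi=\omega\mathbf 1_m\mathbf 1_n^T+\Xi$, where the entries of $\Xi$ are i.i.d. copies of a fixed variable $\xi$ with mean $0$ and variance $1$. The mean $\omega\in\mathbb R$ is arbitrary and may depend on $n$.

Rescaling $\Psi$ leaves $\Phi$ unchanged. The definition therefore covers the Gaussian model of [1], the lifted matrices in its experiments, binary masks, and exponentially distributed intensities.

**Definition 2 (Correlated patterns).** The rows of $\Psi$ are i.i.d. copies of a vector $\zeta$ such that $\Sigma=\mathbb E\zeta\zeta^T$ is positive definite and
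$$\|\langle\zeta,v\rangle\|_{\psi_1}\le B\,(v^T\Sigma v)^{1/2}\quad\text{for all }v.$$
The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_n$.

Our asymptotic results concern independent patterns as $n\to\infty$ in either of two regimes.

- **(R1)** $\xi$ has finite moments of all orders, and $n^\gamma\le m\le(1-\gamma)n$ for a fixed $\gamma\in(0,1)$.
- **(R2)** $\xi$ is Gaussian, $\omega=0$, and $\min\{m,n-m\}/\ln n\to\infty$.

### B. Lemmas

**Lemma 1 (Smallest singular value [15]).** Let $X$ be $N\times m$ with $N\ge\delta m$, $\delta>1$, and with i.i.d. entries satisfying $\sup_t\Pr(|X_{11}-t|\le1/4)\le1-\kappa$. There are $c,N_0>0$, depending only on $\delta$ and $\kappa>0$, such that for $N\ge N_0$ and every deterministic $D$,
$$\Pr\{\sigma_{\min}(X+D)\le c\sqrt N\}\le e^{-cN}.$$

**Lemma 2 (Concentration [16, Theorem 2.1]).** If $X$ has independent, centered, unit-variance coordinates of $\psi_2$-norm at most $b$, then for every matrix $D$ and $t>0$,
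$$\Pr\{\,|\|DX\|-\|D\|_F|>t\}\le2\exp\big(-ct^2/(b^4\|D\|^2)\big).$$

We also use that a linear combination of these coordinates with a unit coefficient vector has $\psi_2$-norm at most $Cb$.

**Lemma 3 (Kolmogorov's lower bound [17, Lemma 8.1]).** For every $\eta>0$ there are $t_0,\varepsilon_0>0$ with the following property. If the $X_l$ are independent and centered, $\sum_l\mathbb EX_l^2=1$, $|X_l|\le d$, $t\ge t_0$ and $td\le\varepsilon_0$, then
$$\Pr\Big\{\sum_lX_l>t\Big\}\ge e^{-(1+\eta)t^2/2}.$$

**Lemma 4 (Mendelson's small-ball bound [18, Proposition 5.1]).** Let $Z$ have i.i.d. rows $z_1,\dots,z_m$, with $\Pr(|\langle z_1,u\rangle|\ge1/2)\ge\kappa$ for all $u\in E$. Put $h=m^{-1/2}\sum_l\epsilon_lz_l$, where the $\epsilon_l$ are independent random signs. With probability at least $1-e^{-t^2/2}$,
$$\inf_{u\in E}\|Zu\|\ge\frac{\kappa\sqrt m-t}{4}-2\,\mathbb E\sup_{u\in E}\langle h,u\rangle .$$

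## III. The PmOLS Algorithm

> **Algorithm 1 (PmOLS).** Set $\Phi=\Psi^\dagger\Psi$, $y=\Psi^\dagger y_0$, $S=\emptyset$ and $r=y$. While $r\ne0$, and for at most $K$ iterations:
>
> 1. Give each $i\notin S$ the score $\rho_i=|\langle\phi_i,r\rangle|/\|\mathcal P_S^\perp\phi_i\|$, with $0/0=0$.
> 2. Add $s$ indices of largest score to $S$, breaking ties arbitrarily.
> 3. Set $r=\mathcal P_S^\perp y$.
>
> Fit $y$ by least squares on $S$. Keep the $\min\{K,|S|\}$ indices of $S$ with the largest coefficient magnitudes, and refit on them.

The pseudo-code in [1] also stops after $m/K$ iterations. That cap is inactive whenever (1) is positive, since then $m>K^2$. We omit it, as in [5].

### A. The PIP Method

**Theorem 1.** Let $1\le k\le n$.

i) Consider independent patterns with sub-Gaussian $\xi$, and let $\eta\in(0,1)$. If $Ck\ln(en/k)\le m<n$, then with probability at least $1-e^{-cm}$,
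$$\beta_k(\Phi)\le(1+\eta)\alpha_k(\Phi).$$
The constants depend only on $\eta$ and the law of $\xi$.

ii) Consider correlated patterns. There are $c_1\in(0,1/4)$ and $c,C$, depending only on $B$, with the following property. Put $d=\lceil c_1m\rceil$ and $\tau=\lambda_{d+1}/\lambda_n$. If $Ck\ln(en/k)\le m<n$, then with probability at least $1-e^{-cm}$,
$$\alpha_k(\Phi)\ge\frac{d}{4\tau n}.$$

*Proof:* See Appendix A.

The next theorem determines the cumulative coherence after preconditioning. Define
$$L=\ln\frac{en}{K},\qquad\Lambda(K)=\frac{2K^2L}{m_*}.$$

**Theorem 2.** Assume (R1) or (R2), and let $K\le n$ satisfy $\Lambda(K)\to\Lambda_0\in(0,\infty)$. Then $M=(n/m)\Phi$ satisfies, in probability,
$$\alpha_{K+1}(M),\ \beta_{K+1}(M)\to1,\qquad\mu_1(M),\ \sqrt K\mu_2(M)\to\sqrt{\Lambda_0}.$$
In (R2), the same holds for $M=\Psi^T\Psi/m$ with $m_*$ replaced by $m$.

*Proof:* See Appendix B.

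### B. The mOLS Algorithm

The following deterministic conditions convert these estimates into recovery guarantees. Part i) is the standard exact-recovery argument [14], [19]. Parts ii) and iii) build on Zhang's idea [7] of comparing the residual with tails of the sorted signal.

**Theorem 3.** Let $\Phi$ be any matrix, let $M$ be a positive multiple of $\Phi^T\Phi$, and let $k=(s+1)K$. All quantities below refer to $M$. The mOLS algorithm recovers every $K$-sparse $x$ from $\Phi x$ within $K$ iterations under any one of these conditions:

i) $s=1$, $K<n$ and $\sqrt K\mu_2<\alpha_{K+1}^{3/2}/\beta_{K+1}^{1/2}$. In this case only support indices are selected.

ii) $s\ge2$, $k\le n$ and $0<\beta_k\le1.1\,\alpha_k$.

iii) $k\le n$, $\alpha_k>0$, and $q\ge160(\beta_q/\alpha_k)^4$ for some integer $1\le q\le s$.

*Proof:* See Appendix C.

Part iii) needs an upper bound only at order $q$, which allows heavy tails.

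### C. Exact Recovery via PmOLS

Our main result is the following.

**Theorem 4.** Assume (R1) or (R2), and let $s=1$ and $1\le K\le n/2$. Then
$$\Pr\{\text{PmOLS recovers every }K\text{-sparse signal}\}\to\begin{cases}1&\text{if }\limsup\Lambda(K)<1,\\0&\text{if }\liminf\Lambda(K)>1.\end{cases}$$
In (R2), OLS without preconditioning obeys the same law with $m_*$ replaced by $m$.

*Proof:* See Appendix D.

The quadratic dependence on $K$ disappears when more than one index is selected.

**Theorem 5.** Let $k=(s+1)K\le n$ and $Ck\ln(en/k)\le m<n$. PmOLS recovers all $K$-sparse signals simultaneously in each of the following cases.

i) The patterns are independent, $\xi$ is sub-Gaussian, and $s\ge2$. The probability is at least $1-e^{-cm}$.

ii) The patterns are independent, $\xi$ is sub-exponential, $s\ge C$, and $m\ge C\ln^5n$. The probability is at least $1-C/n$.

iii) The patterns are correlated and $s\ge C(\tau n/m)^4$, with $\tau$ as in Theorem 1. The probability is at least $1-e^{-cm}$.

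The constants depend only on the law of $\xi$ in i) and ii), and only on $B$ in iii).

*Proof:* See Appendix E.

For fixed $s$, the order $K\ln(en/K)$ is the one that basis pursuit needs on every matrix [20, Chapter 10].

## IV. Discussion

### A. How Much Does Preconditioning Gain?

Put $m_0=2K^2\ln(en/K)$. For Gaussian matrices, OLS has its threshold at $m=m_0$, whereas PmOLS has it at
$$\frac1m=\frac1{m_0}+\frac1n .$$
Thus PIP gives no first-order gain when $m=o(n)$, and it doubles the effective sample size when $m=n/2$. Near full sampling it changes the exponent. For $n-m\sim\sqrt n$, the critical sparsity rises from $\sqrt{n/\ln n}$ to $n^{3/4}\sqrt{2/\ln n}$.

### B. Correlated Thermal Speckle

Let $\zeta_i=|F_i|^2$, where $F$ is a circular complex Gaussian field. Each $\langle\zeta,v\rangle$ is a quadratic polynomial in Gaussian variables. Hypercontractivity [21, Theorem 5.10] therefore gives the inequality in Definition 2 with an absolute constant $B$.

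Take the field covariance $a^{|i-j|/2}$, with $0\le a<1$. Then $\Sigma=\mathbf 1\mathbf 1^T+G$, where $G_{ij}=a^{|i-j|}$. The matrix $(1-a^2)G^{-1}$ is tridiagonal and has norm at most $4$. Deleting its first and last rows and columns leaves a Toeplitz matrix with eigenvalues
$$1+a^2-2a\cos\frac{i\pi}{n-1}\ \ge\ \sin^2\frac{i\pi}{n-1},\qquad1\le i\le n-2 .$$
By interlacing,
$$\tau\le\frac{\lambda_d(G)}{\lambda_n(G)}\le\frac4{\sin^2((d-2)\pi/(n-1))}\le C(n/m)^2 .$$
At any fixed sampling rate, Theorem 5 iii) thus recovers sparsity proportional to $n$ with a bounded $s$. This holds uniformly in $a$, even though the condition number of $\Sigma$ diverges as $a\to1$.

## V. Conclusion

We have found the exact uniform recovery threshold of PmOLS with one selection per iteration, and shown that non-negative patterns attain the same threshold as Gaussian ones. With multiple selections, the sample count is linear in $K$ up to a logarithm.

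The results concern noiseless samples. The constants in Theorem 5 are not optimized, and the required $s$ in parts ii) and iii) is large. We have not determined a sharp constant for $s\ge2$, nor proved universality when $m/n\to1$.

## Appendix A: Proof of Theorem 1

### A. Leaving Out Columns

Assume first that $m\le(1-\gamma)n$ and $\|\xi\|_{\psi_2}\le b$, with $b\ge1$. Every unit-variance law satisfies $\sup_t\Pr(|\xi-t|\le1/2)<1$, so Lemma 1 applies. In this subsection, constants depend only on $\gamma$ and on $\kappa$ in that lemma.

Write the columns of $\Psi$ as $\psi_i=\bar\psi+\xi_i$, where $\bar\psi=\omega\mathbf 1_m$. For $S\subset\Omega$, put
$$A_S=\sum_{i\notin S}\psi_i\psi_i^T,\quad W^S=\Psi_S^TA_S^{-1}\Psi_S,\quad\theta_S=\operatorname{tr}A_S^{-1},\quad\sigma_S=\|A_S^{-1}\|_F .$$
As is usual in random matrix theory [22], we use the independence of $A_S$ and $\Psi_S$ together with the Woodbury identity
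$$\Phi_{S,S}=I-(I+W^S)^{-1}.\tag{2}$$

Call $S$ *regular* if
$$\lambda_{\min}(A_S)\ge cn,\qquad\Big\|\sum_{i\notin S}\xi_i\Big\|\le2n,\qquad\sum_{i\notin S}\|\xi_i\|^2\le4mn .$$
This event depends only on columns outside $S$. By Lemmas 1 and 2, a fixed $S$ with $|S|\le\gamma n/2$ is regular except with probability $Ce^{-cn/b^4}$. Such a regular set satisfies
$$\|A_S^{-1}\|\le\frac Cn,\quad\theta_S\asymp\frac mn,\quad\sigma_S\asymp\frac{\sqrt m}n,\quad\|A_S^{-1/2}\bar\psi\|\le\frac C{\sqrt n}.\tag{3}$$

For the lower bounds in (3), compress $A_S$ to $\mathbf 1_m^\perp$. The compression has trace at most $4mn$, so $\theta_S\ge(m-1)^2/(4mn)$. Also $\sigma_S^2\ge\theta_S^2/m$. For the last bound, write
$$(n-|S|)\bar\psi=\Psi_{S^c}\mathbf 1-\sum_{i\notin S}\xi_i$$
and use $\|A_S^{-1/2}\Psi_{S^c}\|=1$. This bound makes all subsequent estimates uniform in $\omega$.

Let $|S|=k$, and condition on outside columns for which $S$ is regular. For a unit $z\in\mathbb R^S$, Lemma 2 gives
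$$\big|\|A_S^{-1/2}\Xi_Sz\|-\sqrt{\theta_S}\big|\le\eta\sqrt{\theta_S}$$
except with probability $2e^{-c\eta^2m/b^4}$. A $1/4$-net of size $9^k$ extends this to all unit $z$, with $C\eta$ in place of $\eta$. By (3), adding the mean changes the norm by at most $C\sqrt{k/m}\sqrt{\theta_S}$.

For two regular sets of size $k$, the difference $A_S^{-1}-A_{S'}^{-1}$ has rank at most $2k$, and the difference of the squares has rank at most $4k$. Hence
$$\theta_S/\theta_{S'}=1+O(k/m),\qquad\sigma_S/\sigma_{S'}=1+O(k/m).\tag{4}$$

Now take a union bound over $S$ and rescale $\eta$. The map $t\mapsto t/(1+t)$ in (2) does not increase the ratio of a larger number to a smaller one. We conclude that, if $0<\eta<1$ and $\eta^2m\ge Cb^4k\ln(en/k)$, then with probability at least $1-Ce^{-c\eta^2m/b^4}$ all sets of size $k$ are regular and
$$\max_{|S|=k}\|W^S/\theta_S-I\|\le\eta,\qquad\beta_k(\Phi)\le(1+\eta)\alpha_k(\Phi).\tag{5}$$
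On this event $\operatorname{tr}\Phi=m$, so
$$\alpha_k(\Phi)\le m/n\le\beta_k(\Phi).\tag{6}$$

This proves part i) for $m\le(1-\gamma)n$. For larger $m$, the projector $\Phi$ dominates the projector formed from the first $m'=\lfloor(1-\gamma)n\rfloor$ rows. Applying (5) and (6) to those rows gives $\alpha_k(\Phi)\ge m'/((1+\eta/4)n)$. Since $\beta_k(\Phi)\le1$, choosing $\gamma=\eta/8$ completes part i).

### B. Truncation

We will also need (3)–(6) for heavier tails. Let $b\to\infty$, and condition on all entries of $\Xi$ having magnitude at most $b$. They remain i.i.d., with mean $o(1)$ and variance $1+o(1)$.

Move the mean into $\omega$ and rescale $\Psi$. For large $n$, this gives independent patterns with $|\xi|\le2b$, with $\kappa$ bounded away from zero, and with the same $\Phi$. The estimates above then apply, at an additional failure probability of at most $n^2\Pr(|\xi|>b)$.

### C. Correlated Patterns

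Put $\varepsilon=\frac12\sqrt{d/(\tau n)}\le\frac12$ and $Z=\Psi\Sigma^{-1/2}$. Let $E$ consist of the vectors $u=\Sigma^{1/2}v/\|\Sigma^{1/2}v\|$, where $v=x+e$, $x$ is a unit $k$-sparse vector, and $\|e\|\le\varepsilon$. Since $\|\Phi x\|=\operatorname{dist}(x,\ker\Psi)$, it suffices to prove $\inf_E\|Zu\|>0$.

Let $\Pi$ project onto the first $d$ eigenvectors of $\Sigma$. As $\|\Sigma^{1/2}v\|\ge\sqrt{\lambda_n}/2$, the vector
$$u'=\Sigma^{1/2}(I-\Pi)e/\|\Sigma^{1/2}v\|$$
has norm at most $\sqrt{d/n}$. The remainder $u-u'$ has norm at most $2$. It lies in $\operatorname{range}\Pi\oplus V_T$, where $V_T=(I-\Pi)\Sigma^{1/2}\mathbb R^T$ and $T$ is a set of size $k$ containing the support of $x$.

The vector $h$ of Lemma 4 is isotropic. Therefore
$$\mathbb E\sup_E\langle h,u\rangle\le3\sqrt d+2\,\mathbb E\max_T\|\operatorname{proj}_{V_T}h\|\le3\sqrt d+C\sqrt{k\ln(en/k)}.$$
For the last step, take $1/2$-nets of the unit spheres of all $V_T$. They have at most $(5en/k)^k\le e^m$ points in total. At each point $u$, Bernstein's inequality gives $\Pr(|\langle h,u\rangle|>t)\le2e^{-c\min(t^2,t\sqrt m)}$, and we integrate the union bound.

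The Paley–Zygmund inequality gives the hypothesis of Lemma 4 with $\kappa=\kappa(B)>0$. Take $t=\kappa\sqrt m/2$. The resulting lower bound is positive when $c_1$ is small and the constant in the sample condition is large. ∎

## Appendix B: Proof of Theorem 2

The assumptions imply
$$K\to\infty,\qquad L\to\infty,\qquad K+\ln n=o(KL),\qquad KL=o(m).\tag{7}$$
Indeed, $m_*/\ln n\to\infty$ forces $K\to\infty$, and $m_*=o(n^2)$ forces $K=o(n)$. These give the first three claims. The last follows from $K^2L=O(m)$ when $m\le n/2$, and from $K=o(n)$ otherwise.

Since $\mu_1\le\sqrt K\mu_2$, we need only an upper bound for $\mu_2$ and a lower bound for $\mu_1$. Throughout, $\eta>0$ is fixed and arbitrarily small.

### A. The Gaussian Regime

Theorem 1 i), (7) and $\operatorname{tr}\Phi=m$ give the limits of $\alpha_{K+1}$ and $\beta_{K+1}$.

The off-diagonal part of column $j$ of $\Phi$ has squared norm $\Phi_{jj}(1-\Phi_{jj})$. By rotation invariance, its direction is uniform. Moreover, $\Phi_{jj}$ has the $\mathrm{Beta}(m/2,(n-m)/2)$ law. Chi-square concentration and (R2) therefore give $\Phi_{jj}(1-\Phi_{jj})\sim m(n-m)/n^2$ uniformly in $j$.

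After introducing independent Gaussian radii, we can thus write the off-diagonal part of column $j$ of $\sqrt{m_*}M$ as $\varrho_jg_j$. Here each $g_j$ is standard Gaussian in $\mathbb R^{n-1}$, and $\max_j|\varrho_j-1|\to0$ in probability.

There are at most $ne^{KL}$ pairs $(j,T)$. By Gaussian concentration, w.h.p. all of them satisfy
$$\|(g_j)_T\|\le\sqrt K+\sqrt{2KL+4\ln n}=(1+o(1))\sqrt{2KL}.$$
For a fixed $j$, the number of entries of $g_j$ exceeding $(1-\eta)\sqrt{2L}$ is binomial. For large $n$ its mean is at least $(n-1)e^{-(1-\eta)L}\gg K$, so w.h.p. there are at least $K$ such entries. This proves both bounds.

For $M=\Psi^T\Psi/m$, the same representation holds for $\sqrt mM$, with $\varrho_j=\|\psi_j\|/\sqrt m$. The restricted eigenvalues tend to one by the Gaussian RIP bound [20, Chapter 9].

### B. Reduction in Regime (R1)

Choose $b\to\infty$ with $b=n^{o(1)}$ and $n^2\Pr(|\xi|>b)\to0$, and truncate as in Appendix A. Then
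$$b=m^{o(1)},\qquad KL\le m^{1/2+o(1)},\qquad L\ge(1/2-o(1))\ln n .$$
Apply (5) with $k=K+1$ and accuracy $m^{-0.1}$. Together with (6), this gives the restricted eigenvalue limits.

By passing to subsequences, assume $m/n\to\upsilon\in[0,1)$. For a deterministic $S$ of size $o(n)$, the empirical spectrum of $A_S/n$ converges in probability to the Marchenko–Pastur law of ratio $\upsilon$ [22]. For $\upsilon=0$, this is the point mass at one. Neither the rank-one mean nor the truncation changes the limit.

The first two inverse moments of this law are $(1-\upsilon)^{-1}$ and $(1-\upsilon)^{-3}$. Regularity keeps the spectrum away from zero, so
$$\theta_S\sim\theta:=\frac m{n-m},\qquad\sigma_S^2\sim\sigma^2:=\frac{mn}{(n-m)^3}.\tag{8}$$
By (4), this holds simultaneously for all $S$ of size $K+1$.

Write $S=T\cup\{j\}$ and $W=W^S$. Block inversion in (2) gives
$$\Phi_{T,j}=[(I+W)^{-1}]_{jj}\,(I+W_{T,T})^{-1}W_{T,j}.$$
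Since $(n/m)\sigma/(1+\theta)^2=m_*^{-1/2}$, (5) and (8) imply
$$\sqrt{m_*}\,M_{T,j}=(I+D_{T,j})\frac{W_{T,j}}\sigma,\qquad\max_{T,j}\|D_{T,j}\|\to0\tag{9}$$
in probability.

### C. Upper Bound of $\mu_2$

Fix $(j,T)$, condition on outside columns for which $S$ is regular, and put $w=A_S^{-1}\psi_j$. For $i\in T$,
$$W_{ij}=\langle\xi_i,w\rangle+\langle\bar\psi,w\rangle .$$
On the event (5), the second term has magnitude at most $\|A_S^{-1/2}\bar\psi\|\sqrt{W_{jj}}=O(\sigma)$. This is negligible compared with $\sigma\sqrt L$.

We next show that $w$ is spread out. By (3), $\|A_S^{-1}\bar\psi\|\le C/n$. Apply Lemma 2, with deviation $m^{0.4}/n$, to $A_S^{-1}$ and to each of its submatrices with at most $m^{0.6}$ rows. Except with probability $\exp(-m^{0.8-o(1)})$,
$$\|w\|=(1+o(1))\sigma_S,\qquad\max_{|I|\le m^{0.6}}\|w_I\|\le Cm^{-0.1}\|w\|.\tag{10}$$
This failure probability permits a union bound over all $(j,T)$.

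Condition also on a $\psi_j$ satisfying (10), and put $u=w/\|w\|$. Let $|t|\le m^{0.26}$, and split the coordinates into two groups.

- If $|u_l|\le m^{-0.3}$, then $b|tu_l|\to0$. Taylor expansion gives $\ln\mathbb Ee^{tu_l\xi}\le(1+o(1))t^2u_l^2/2$.
- There are at most $m^{0.6}$ other coordinates. By Hoeffding's lemma and (10), their total contribution is at most $Cb^2m^{-0.2}t^2=o(t^2)$.

The columns $\xi_i$, $i\in T$, are independent of each other and of $u$. Hence, for every unit $z\in\mathbb R^T$,
$$\ln\mathbb E\exp\big(t\langle z,\Xi_T^Tu\rangle\big)\le(1+o(1))t^2/2 .$$
The choice $t=(1+\eta)\sqrt{2KL}$ is admissible, and it gives
$$\Pr\{\langle z,\Xi_T^Tu\rangle>t\}\le\exp\big(-(1-o(1))(1+\eta)^2KL\big).$$
Take a union bound over an $\eta$-net of at most $(3/\eta)^K$ vectors $z$ and over the pairs $(j,T)$. By (7), and since $\eta$ is arbitrary,
$$\max_{T,j}\|W_{T,j}\|\le(1+o(1))\sigma\sqrt{2KL}\tag{11}$$
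in probability. With (9), this is the required upper bound.

### D. Lower Bound of $\mu_1$

The entries of a column of $\Phi$ are dependent. We obtain conditionally independent substitutes by leaving out a larger block.

Fix $j$ and a set $U\subset\Omega\setminus\{j\}$ of size $\lfloor n/b^{10}\rfloor$. Put
$$A_0=A_{U\cup\{j\}},\qquad w_0=A_0^{-1}\psi_j,\qquad Y_i=\langle\psi_i,w_0\rangle\quad(i\in U).$$
Lemma 2, (3) and (8) give, w.h.p.,
$$\|w_0\|\sim\sigma,\qquad\|w_0\|_\infty\le Cm^{-0.4}\sigma,\qquad|\langle\bar\psi,w_0\rangle|\le C\sigma .$$

Given the columns outside $U$, the $Y_i$ are i.i.d. By Lemma 3, each exceeds $(1-2\eta)\sigma\sqrt{2L}$ with probability at least $e^{-(1-\eta)L}$. Since
$$|U|e^{-(1-\eta)L}=Ke^{\eta L}n^{-o(1)}\gg K,$$
there is w.h.p. a set $T\subset U$ of size $K$ with
$$\|Y_T\|_1\ge(1-2\eta)K\sigma\sqrt{2L}.\tag{12}$$
Markov's inequality also gives $\|Y\|\le b\sigma\sqrt{|U|}\le\sigma\sqrt n/b^4$ w.h.p.

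We now compare $Y_T$ with $W_{T,j}$ simultaneously for all $T\subset U$ of size $K$. With $S=T\cup\{j\}$, put
$$h_T=w_0-A_S^{-1}\psi_j=A_S^{-1}\Psi_{U\setminus T}Y_{U\setminus T}.$$
Since $\|A_S^{-1/2}\Psi_{U\setminus T}\|\le1$, we have $\|A_S^{1/2}h_T\|\le\|Y\|$. Thus (3) gives
$$\|h_T\|+|\langle\bar\psi,h_T\rangle|\le C\sigma/b^4 .$$

For each fixed $T$, the vector $h_T$ is independent of $\Xi_T$. Lemma 2 and a union bound show that, w.h.p., $\|\Xi_T^Th_T\|\le Cb^2\sqrt{KL}\|h_T\|$ for all $T$. Therefore
$$\|Y_T-W_{T,j}\|=\|\Psi_T^Th_T\|=o(\sigma\sqrt{KL})$$
uniformly in $T$.

Combine this with (9), (11), (12) and $\|\cdot\|_1\le\sqrt K\|\cdot\|$. We obtain $\mu_1(M)\ge(1-3\eta)K\sqrt{2L/m_*}$ w.h.p. ∎

## Appendix C: Proof of Theorem 3

### A. Basic Estimates

The algorithm is invariant under scaling, so take $M=\Phi^T\Phi$. Let $T$ be the support of $x$, and let $S^p$ and $R_p$ be the selected set and squared residual norm after $p$ iterations.

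It suffices to reach zero residual. The columns indexed by $S^p\cup T$ are linearly independent in each case, so the least-squares fit then equals $x$, and pruning preserves it.

For disjoint $S,I$, the eigenvalues of $\Phi_I^T\mathcal P_S^\perp\Phi_I$ lie in $[\alpha_{|S|+|I|},\beta_{|I|}]$. This follows from $\|\mathcal P_S^\perp\Phi_Iz\|=\min_v\|\Phi_Iz-\Phi_Sv\|$.

Let $J$ be a subset of the indices selected in one iteration. Projecting $r$ onto the span of $\mathcal P_S^\perp\Phi_J$ shows that the decrease $\Delta$ of the squared residual satisfies
$$\Delta\ge\frac{\|\Phi_J^Tr\|^2}{\beta_{|J|}}\ge\frac{\alpha_k}{\beta_{|J|}}\|\rho_J\|^2.\tag{13}$$

### B. Part i)

Suppose $S\subsetneq T$. Then $r=\Phi z$ for a nonzero $z$ supported on $T$. We have $\|\Phi_T^Tr\|\ge\alpha_{K+1}\|z\|$ and $\Phi_S^Tr=0$. Hence some index in $T\setminus S$ has score at least $\alpha_{K+1}\|z\|/\sqrt{K\beta_{K+1}}$.

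Every index outside $T$ has score at most $\mu_2\|z\|/\sqrt{\alpha_{K+1}}$, which is smaller. Induction proves the claim.

### C. Part ii)

Normalize $\beta_k=1$, and put $\alpha=10/11\le\alpha_k$. Let $a_1\le\dots\le a_N$ be the nonzero magnitudes of $x$, and let $t_j=\sum_{i\le j}a_i^2$. We prove by induction that
$$R_p\le\tfrac54t_{N-p},$$
which gives $R_N=0$. The case $p=0$ is clear.

Put $j=N-p$, and suppose that $R_p\le\frac54t_j$ but $R_{p+1}>\frac54t_{j-1}$. Let $I$ contain those indices of $a_j,\dots,a_N$ that lie outside $S^{p+1}$, and put $E=\|x_I\|^2$.

Since $R_{p+1}\le E+t_{j-1}$, we get $E>t_{j-1}/4$. In particular $I\ne\emptyset$, so $E\ge a_j^2$ and $t_j\le5E$. It follows that
$$\|x_{T\setminus S^p}\|^2\le R_p/\alpha\le25E/(4\alpha).$$

The projected Gram matrix on $T\setminus S^p$ is within $(1-\alpha)/2$ of $\frac{1+\alpha}2$ times the identity. The residual $r$ after $p$ iterations therefore satisfies
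$$\langle r,\Phi_Ix_I\rangle\ge\Big(\frac{1+\alpha}2-\frac{5(1-\alpha)}{4\sqrt\alpha}\Big)E\ge0.835E .$$
As $\|x_I\|_1\le E/a_j$, some index in $I$ has score at least $0.835a_j$. It was not selected, so two selected indices have scores at least as large. By (13),
$$\Delta\ge2\alpha(0.835)^2a_j^2>\tfrac54a_j^2 .$$
This gives $R_{p+1}<\frac54t_{j-1}$, a contradiction.

### D. Part iii)

Normalize $\beta_q=1$, and put $\chi=1/\alpha_k\ge1$. At any iteration, let $z$ be the unselected part of $x$, let $R=\|r\|^2$, and let $J$ contain the $q$ best selected indices.

We have $\|z\|^2\le\chi R$ and $R=\sum_iz_i\langle\phi_i,r\rangle$. Every score outside $J$ is at most $\|\rho_J\|/\sqrt q$. With (13), this gives
$$R^2\le\chi\Delta\big(\|z_J\|+\|z\|_1/\sqrt q\big)^2.\tag{14}$$

Suppose $R_K>0$. Let $p_0$ be the largest $p\le K$ with $|S^p\cap T|\ge p$. Then $p_0<K$. Restart the iteration count at $p_0$, and put $N=K-p_0$. For $1\le p\le N$, the first $p$ iterations now find at most $p-1$ new support indices.

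Let $a_1\ge a_2\ge\cdots$ be the magnitudes that are unselected at the restart, padded with zeros. At most $N$ are nonzero, and
$$\sum_{i\ge p}a_i^2\le\chi R_p\qquad(1\le p\le N).$$
Put $h=\lceil8\chi^2\rceil\le9\chi^2$ and $H=\max_{0\le p\le N}(p+h)^2R_p$. Split the indices $i\ge p$ into the blocks $2^l(p+h)\le i+h<2^{l+1}(p+h)$. Applying Cauchy–Schwarz on each block yields
$$\sum_{i\ge p}a_i\le(2+\sqrt2)\sqrt{\frac{\chi H}{p+h}}\qquad(p\ge1).\tag{15}$$

*Case 1: $H$ is attained at $p=0$.* In the first iteration $z_J=0$, and (15) gives $\|z\|_1^2\le12\chi hR_0$. Since $\Delta\le R_0$, (14) implies $q\le12\chi^2h\le108\chi^4$. This contradicts the assumption.

*Case 2: $H$ is attained at some $p\ge1$.* Put $P=p+h$, and consider iteration $p$, with $R=R_{p-1}$. Maximality gives $R_p\ge(1-1/P)^2R$, so $\Delta\le2R/P$. By (15),
$$\|z\|_1\le\sqrt{p-1}\,\|z\|+\sum_{i\ge p}a_i\le(3+\sqrt2)\sqrt{\chi PR}.$$
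Substituting in (14) and using $(3+\sqrt2)^2<20$ gives
$$1\le\frac{4\chi^2}P+\frac{80\chi^2}q<1,$$
again a contradiction. ∎

## Appendix D: Proof of Theorem 4

The function $\Lambda$ increases on $[1,n]$, and $\Lambda(K+1)/\Lambda(K)\le(1+1/K)^2$. It tends to zero at each fixed $K$, while $\Lambda(n)\to\infty$. For any $\Lambda_0>0$, the largest integer $K'\le n$ with $\Lambda(K')\le\Lambda_0$ therefore satisfies $\Lambda(K')\to\Lambda_0$. We apply Theorem 2 at sparsity $K'$.

### A. Sufficiency

Choose $\limsup\Lambda(K)<\Lambda_0<1$, so that eventually $K\le K'$. By Theorems 2 and 3 i), w.h.p. only support indices are selected for every $K'$-sparse signal. Each $K$-sparse signal is then recovered within $K$ iterations.

### B. Necessity

Choose $1<\Lambda_0<\liminf\Lambda(K)$, so that eventually $K'\le K$. Let $(T,j)$ attain $\mu_1(M)$ at sparsity $K'$. Following Tropp's construction [14], take $x$ supported on $T$ with
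$$x_T=M_{T,T}^{-1}\operatorname{sign}(M_{T,j}).$$
Then $|(Mx)_i|\le1$ for $i\in T$, whereas
$$|(Mx)_j|\ge\mu_1-\|M_{T,T}^{-1}-I\|\sqrt{K'}\mu_2\to\sqrt{\Lambda_0}>1 .$$
The first scores are proportional to $|(Mx)_i|/\sqrt{M_{ii}}$, and $M_{ii}\to1$ uniformly. Thus w.h.p. the set $D$ of maximizers is disjoint from $T$.

It remains to enlarge the support to size exactly $K$. Each $i\in D$ has $|(Mx)_i|\ge1$, so
$$|D|\le\|Mx\|^2\le\|M\|\,x^TMx=O(nK'/m)=o(n)$$
by (7). Since $K\le n/2$, we can perturb $x$ to have exactly $K$ nonzero entries, all outside $D$. For a sufficiently small perturbation, the first selection still lies in $D$. The remaining $K-1$ selections cannot cover the support, so recovery fails.

For OLS without preconditioning, use the last assertion of Theorem 2 and the bound $\|\Psi^T\Psi/m\|=O(n/m)$, which holds w.h.p. ∎

## Appendix E: Proof of Theorem 5

Part i) follows from Theorem 1 i) with $\eta=0.1$ and Theorem 3 ii).

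Part iii) follows from Theorem 1 ii), the bound $\beta_s(\Phi)\le1$, and Theorem 3 iii) with $q=s$.

For part ii), Bernstein's inequality shows that the rows satisfy Definition 2, with $\Sigma=I+\omega^2\mathbf 1\mathbf 1^T$ and with $B$ independent of $\omega$. Thus $\tau=1$, and $\alpha_k(\Phi)\ge c_1m/(4n)$ except with probability $e^{-cm}$.

Fix $q=\lceil160(8/c_1)^4\rceil$, and require $s\ge q$. By Theorem 3 iii), it suffices to show that $\beta_q(\Phi)\le2m/n$. This is automatic when $m\ge n/2$. Otherwise, truncate at $b=C\ln n$ as in Appendix A, and apply (5) and (6) at order $q$ with $\eta=1/2$. When $m\ge C\ln^5n$, the required bound holds except with probability $C/n$. ∎
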